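# Solving Dense Minimum-Cost Flow Problems with $n^{o(1)}$ Maximum Flow Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much maximum flow computation is needed to find a minimum-cost flow. Cost scaling needs about $n$ maximum flows on networks with $m$ arcs, or a few on networks with about $nm$ arcs. We give a randomized reduction that needs $n^{o(1)}$ maximum flows on networks with $n^{2+o(1)}$ arcs, and otherwise takes $n^{2+o(1)}$ work and $n^{o(1)}$ depth. It applies to $n$-vertex networks with boundedly many parallel arcs and polynomially bounded integer capacities and costs. On dense networks, including assignment and transportation problems with full square cost matrices, it preserves the problem size up to a factor $n^{o(1)}$. The sparse case remains open.

## 1 Introduction

Is the minimum-cost flow problem harder than the maximum flow problem? Röck [17] and Bland and Jensen [4] solve the first with $O(n\log C)$ calls to an algorithm for the second. Here $n$ is the number of vertices and $C$ is the largest absolute cost. Goldberg and Tarjan [9] removed the factor $n$ by adapting the maximum flow algorithms of their time to handle costs. Their results suggest that costs add little to the difficulty of the problem, but each algorithm has to be adapted separately. As a reduction, their method still makes up to $3n$ blocking flow computations each time it halves the error.

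Table 1 lists the reductions we know of for general capacities, with $m$ denoting the number of arcs. Row 3 combines the bound on price changes in [9, Lemma 6.2] with the threshold networks of [1,12]. In rows 1–3 the subproblems have total size about $nm$, which is $n^3$ for dense networks. For the assignment problem, Gabow and Tarjan [8] need $O(\sqrt n\log(nC))$ rounds of path searches. Kao et al. [13] reduce weighted to unweighted bipartite matching at the price of a factor $C$.

| # | Method | Number of calls | Arcs per call | References |
|---|---|---|---|---|
| 1 | Cost scaling | $O(n\log C)$ | $O(m)$ | [4,17] |
| 2 | Successive approximation | $O(n\log(nC))$ blocking flows | $O(m)$ | [9] |
| 3 | Threshold networks | $O(\log(nC))$ | $O(nm)$ | [1,12] |
| 4 | This paper | $n^{o(1)}$ | $n^{2+o(1)}$ | |

Table 1: Reductions from minimum-cost flow. Row 4 is randomized and assumes polynomially bounded data.

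Minimum-cost flows can now be found in almost linear [7] and even nearly linear [18] sequential time. A reduction therefore has content only if its own computation is restricted. We restrict its parallel depth. The best depth we know of at nearly linear work, even for dense networks, is about $\sqrt n$ [5].

**Theorem 1.1** *Consider networks with $n$ vertices, $O(1)$ arcs between any two vertices, and integer capacity bounds and costs of absolute value $n^{O(1)}$. Let $1\le k\le\sqrt{\log n}$ be an integer. A randomized algorithm finds, with high probability, a minimum-cost circulation and optimal prices using $n^{O(1/k)}$ maximum flow computations. Each is on a network with $n^2(\log n)^{O(k)}$ arcs and polynomially bounded integer capacities. Per maximum flow computation, the rest of the algorithm takes $n^2(\log n)^{O(k)}$ work and polylogarithmic depth.*

For $k\approx\sqrt{\log n/\log\log n}$, both overheads are $2^{O(\sqrt{\log n\log\log n})}$.

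**Corollary 1.2** *Suppose that maximum flows in $N$-arc networks with polynomially bounded capacities can be found in $N^{1+o(1)}$ work and $N^{\beta+o(1)}$ depth, where $\beta\ge0$. Then the problems of Theorem 1.1 can be solved, with high probability, in $n^{2+o(1)}$ work and $n^{2\beta+o(1)}$ depth.*

Thus a maximum flow algorithm with almost linear work and subpolynomial depth would give one for dense assignment, transportation, and shortest path problems. The corollary transfers bounds. It does not improve any present running time.

A threshold network has a node for each vertex and each possible price, and a copy of each arc for each price. Our reduction saves copies in two ways. An arc whose reduced cost is far from zero needs only a few copies. The remaining arcs are grouped into clusters that the optimal prices nearly keep together, and most arcs of such a cluster can be replaced by a star. We do not know the optimal prices, so we use the clusters of one iteration to certify those of the next.

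Several ingredients come from earlier work.

- Decomposing a price change into level sets is standard in discrete convex analysis [15].
- Treating most arcs coarsely to obtain an $n^{2+o(1)}$ bound, and replacing expanders by stars, appear in the maximum flow algorithms of Bernstein et al. [2,3].
- Our bound on the variation of the remaining price change plays the role of centrality in interior-point methods [14,18].
- The sequence of thresholds in Lemma 7.3 follows a device used for expander decompositions [16].

The closest work is by Haeupler, Jiang, and Saranurak. In [10] they give a combinatorial $n^{2+o(1)}$-time algorithm for minimum-cost flow, built on an augmenting path method that handles costs itself. In [11] they reduce distance and flow problems to acyclic graphs.

## 2 Definitions and Notation

Each arc $e$ of the network $(V,E)$ has bounds $l_e\le u_e$ and a cost $c_e$, with $|c_e|\le C$ and $C\geq1$. Put $a_e=u_e-l_e$. One maximum flow computation tests feasibility, so we assume that a feasible circulation exists. We fix an optimal circulation $f^*$ for the analysis. By adding arcs with $l_e=u_e=0$, we may assume that the network is connected. We also assume that $n$ is large.

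We write $t_+=\max(t,0)$. For $X\subseteq V$, the set $\partial X$ consists of the arcs with exactly one end in $X$.

For prices $p\in\mathbb R^V$, the reduced cost of $e=(v,w)$ is $c_p(e)=c_e-p(v)+p(w)$. A *dual solution* $z$ consists of prices $p$ and numbers $z_e^+,z_e^-\ge0$ with
$$z_e^+-z_e^-=c_p(e).$$
The *width* of $e$ is $|z|_e=z_e^++z_e^-$. To *raise* $e$ is to add the same amount to both of its numbers.

The value of $z$ is $\sum_e(l_ez_e^+-u_ez_e^-)$. It falls short of the optimal cost by
$$\operatorname{gap}(z)=\sum_e\big((f_e^*-l_e)z_e^++(u_e-f_e^*)z_e^-\big)\ \ge\ \sum_e a_e\min(z_e^+,z_e^-).\tag{1}$$
We use (1) to define the gap of any nonnegative vector, so the gap is a linear function with nonnegative coefficients. Raising $e$ by $\zeta$ adds $a_e\zeta$ to it. The algorithm cannot evaluate the gap, but it can evaluate the difference between the gaps of two dual solutions.

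A minimum cut can be obtained from a maximum flow by one more maximum flow computation. Give the residual arcs capacity larger than the number of nodes, and join every node to a new sink by a unit arc. The saturated unit arcs identify the nodes reachable from the source.

We use one further result. It is the only source of randomness.

**Theorem 2.1** [6] *For some $\phi=1/\log^{O(1)}n$, the vertices of an undirected graph can be partitioned, with high probability, in nearly linear work and polylogarithmic depth, so that at most a quarter of the edges join different parts and each part induces a graph of conductance at least $\phi$.*

Conductance at least $\phi$ means that every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides.

## 3 Optimality and Approximate Optimality

A dual solution is *tight* if $\min(z_e^+,z_e^-)=0$ for all $e$. Each price vector determines one tight solution, which has the least gap among solutions with those prices.

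**Lemma 3.1** *Any dual solution can be replaced by a tight one with no larger gap and with all widths at most $nC$.*

*Proof:* Sort the prices, and shrink to $C$ each difference between consecutive prices that exceeds $C$. No reduced cost reverses its sign or grows in absolute value. Take the tight solution and apply (1). ∎

Fix an optimal dual solution $z^*$ with widths at most $nC$.

**Lemma 3.2** *From a dual solution of gap less than $1/n$, one can obtain optimal integer prices by sorting, and then an optimal circulation by one maximum flow computation.*

*Proof:* For $\theta$ uniform in $[0,1)$, consider the tight solution with prices $\lfloor p+\theta\rfloor$. Each reduced cost is rounded to an adjacent integer and keeps its mean. Each term of (1) is linear between adjacent integers, so the expected gap is less than $1/n$.

Viewed as a circle, $[0,1)$ splits into at most $n$ intervals on which the rounded reduced costs are constant. On the longest interval the gap is less than 1. Being an integer, it is zero. The optimal circulations are then the feasible ones that are complementary to these prices. ∎

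We fix the following parameters. Let $Y=2nC$ and $W=4mY$. Let $h_0$ be the largest power of two not exceeding $1/(4n^2(1+\sum_ea_e))$. Two more parameters, $\alpha=O(\log n)$ and $K=(\log n)^{O(k)}$, are fixed in Sections 7 and 8. Both are at most $n$.

Given a dual solution $s$, we write $z_e^{\rm hi}$ for the coordinate of $z_e$ in which $s_e$ is larger, and $z_e^{\rm lo}$ for the other. Ties are broken arbitrarily. A *layer* consists of a *scale* $h>0$ and a family of disjoint vertex sets called *clusters*.

An *$\epsilon$-guide* consists of a dual solution $s$, polynomially bounded arc weights $x\ge0$, and $O(\log^2n)$ layers, with the following properties.

- **(G1)** $\operatorname{gap}(s)\le\epsilon$, every width of $s$ is at least $h_0$, and $\sum_e|s|_e\le W$.
- **(G2)** Each arc $e$ is assigned to a layer of scale $h\le4|s|_e$ in which its ends lie in the same cluster.
- **(G3)** For each layer, with scale $h$ and clusters $Q$, and for each $X\subseteq V$,
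$$\sum_Q\min(|Q\cap X|,|Q\setminus X|)\le h\,x(\partial X).$$
- **(G4)** $\sum_ex_e|z|_e\le Kn$ for both $z=s$ and $z=z^*$.
- **(G5)** $\sum_ea_e(z^*)^{\rm lo}_e\le K\epsilon$.

By (G3), a cut of small weight separates few vertices from their clusters. By (G4), the price change from $s$ to $z^*$ is made of cuts of small total weight. Property (G5) limits the effect of arcs whose reduced costs must change sign.

## 4 High-Level Description of the Algorithm

The algorithm is shown in Figure 1. It is a successive approximation method in which $\epsilon$ bounds the duality gap.

```
Procedure Min-Cost;
    ε ← 3Y(1 + Σ a_e);
    construct an ε-guide;
    while ε ≥ 1/n do
        guide ← Refine(guide, ε);
        ε ← (1 − 1/(2α)) ε;
    end;
    return the prices and circulation given by Lemma 3.2;
end.
```
Figure 1: The minimum-cost flow algorithm.

**Theorem 4.1** *For $\epsilon\ge1/n$, Refine converts an $\epsilon$-guide into a $(1-\frac1{2\alpha})\epsilon$-guide with high probability. It uses $n^{O(1/k)}$ minimum cut computations on networks with $n^2(\log n)^{O(k)}$ arcs.*

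Sections 5–8 prove this theorem. The loop in Figure 1 runs $O(\log^2n)$ times.

Layers are created by an operation *Cover*$(A,H,h)$, where $H\subseteq A\subseteq E$ and $A\neq\emptyset$. It applies Theorem 2.1 to $(V,H)$. In each part, the vertices with degree at least $d=|A|/(4n)$ inside the part form a cluster of a new layer of scale $h$. The operation adds $1/(\phi dh)$ to $x_e$ for each $e\in H$. It returns the arcs of $H$ that do not lie inside a cluster.

**Lemma 4.2** *Cover returns at most $|A|/2$ arcs, and the new layer satisfies (G3). For any $z$, the sum $\sum_ex_e|z|_e$ grows by*
$$\frac{4n}{\phi\,|A|\,h}\sum_{e\in H}|z|_e.\tag{2}$$

*Proof:* At most $|A|/4$ arcs join different parts. At most $nd=|A|/4$ others have an end of degree less than $d$. The conductance bound gives
$$|H\cap\partial X|\ge\phi d\sum_Q\min(|Q\cap X|,|Q\setminus X|),$$
which implies (G3). Expression (2) follows from the definition of $d$. ∎

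For the first guide, take the tight solution with zero prices and raise every arc by $Y$. Start with $x=0$ and $A=E$, and repeat $A\leftarrow$ *Cover*$(A,A,2Y)$ until $A$ is empty. The widths of $s$ lie in $[2Y,3Y]$, and those of $z^*$ are at most $Y$. By (2), each of the $O(\log n)$ layers contributes at most $6n/\phi$ to the sum in (G4). The remaining properties are immediate.

## 5 The Move Subroutine

In Sections 5–7 an $\epsilon$-guide is fixed. All minimum cut computations take place in a subroutine *Move*, which looks for a good price change $\delta\in\mathbb R^V$.

A *hinge* $j$ on an arc $e(j)$ has three components:

- an ordering $(v,w)$ of the ends of the arc;
- a *slope* $\lambda_j>0$;
- an *offset* $\kappa_j\ge|s|_{e(j)}/2$.

We say that it leaves $v$ and enters $w$. Its *rise* is $\delta_j=\delta(w)-\delta(v)$, and its *loss* is $\lambda_j(\delta_j-\kappa_j)_+$. A *gain function* has the form
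$$\Gamma(\delta)=b\cdot\delta-\sum_j\lambda_j(\delta_j-\kappa_j)_+,\qquad \sum_vb(v)=0.$$
It has $O(1)$ hinges per arc, each marked *stiff* or *soft*. In all our calls $b$, the slopes, the target $\rho$ below, and $1/\rho$ are bounded by a fixed polynomial in $n$.

**Theorem 5.1** *Move$(\Gamma,\rho)$ uses $O(\log n)$ minimum cuts in networks with $n^2K^3\log^{O(1)}n$ arcs. Suppose that*
$$\sum_{j\ \rm soft}\lambda_j|s|_{e(j)}\le9K\rho\tag{3}$$
*and that some $\delta'$ satisfies the following conditions:*

1. *$\Gamma(\delta')\ge\rho$;*
2. *$\sum_{e=(v,w)}x_e|\delta'(w)-\delta'(v)|\le9Kn$;*
3. *the stiff hinges have total loss at most $9K\rho$ at $\delta'$;*
4. *$\max\delta'-\min\delta'\le9W$.*

*Then Move returns $\delta$ with $\Gamma(\delta)\ge\rho/\alpha_1$, where $\alpha_1=O(\log n)$ does not depend on $K$.*

The parameter $K$ affects only the size of the networks. This is why losses do not accumulate from one guide to the next.

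*Move* first discards hinges with offset above $9W$ or slope below $\rho/(n^3W)$. This preserves the hypotheses, and it changes the gain of any vector of range at most $9W$ by $O(\rho/n)$.

It then tries every power of two $\gamma$ between $\rho/(72W)$ and a polynomial upper bound on $\|b\|_1$. Let $J=O(\log n)$ bound the number of these values over all calls. For each $\gamma$ it sets
$$R=\frac{\rho}{8J\gamma}\le 9W$$
and performs the four steps below. It returns the best vector found.

**Step 1: form classes.** Group the hinges by their mark, by the layer of their arc, and by the dyadic intervals $[\lambda_0,2\lambda_0)$ and $[\kappa_0,2\kappa_0)$ containing their slope and offset. There are $O(\log^4n)$ classes. For a class whose layer has scale $h$, put
$$q=\frac{72Knh}{R},\qquad D=qK^2\log^6n.$$

**Step 2: introduce hubs.** Keep a stiff hinge $(v,w)$ if fewer than $D$ hinges of its class leave $v$, or fewer than $D$ enter $w$. Keep a soft hinge if its class has at most $nD$ members.

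Give each cluster $Q$ a new variable $\delta(Q)$, its *hub*. Replace every hinge $(v,w)$ that was not kept by hinges $(v,Q)$ and $(Q,w)$, where $Q$ is the cluster given by (G2). The new hinges have the original slope and offset $\kappa_0/2$. For every value of the hub, they lose at least as much as the original hinge. Within each class, merge new hinges with the same ends by adding their slopes.

**Step 3: discretize.** Replace each hinge $(v,w)$, with slope $\lambda$ and offset $\kappa$, by a family of *tests*. For each integer $i$, a test charges $\lambda\kappa/4$ if
$$\delta(v)<i\kappa/4\quad\text{and}\quad\delta(w)\ge(i+2)\kappa/4.$$
If the rise is $t$, counting multiples of $\kappa/4$ gives
$$\lambda(t-\kappa)_+\ \le\ \text{total charge}\ \le\ \lambda(t-\kappa/4)_+.\tag{4}$$
Let $\hat\Gamma$ be $b\cdot\delta$ minus all charges. Then $\hat\Gamma\le\Gamma$.

**Step 4: compute a cut.** Let $\eta=R/(128n)$. Maximize $\hat\Gamma$ with every variable in $\{0,\eta,\dots,2n\eta\}$, using the threshold construction [1,12].

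For each variable $v$ and each $1\le i\le2n$, create a node $(v,i)$. Placing it on the source side means $\delta(v)\ge i\eta$. Arcs of very large capacity from $(v,i+1)$ to $(v,i)$ keep these choices consistent. The term $b(v)\delta(v)$ is represented by source or sink arcs of capacity $|b(v)|\eta$. Each test that can apply becomes one arc from a node of $w$ to a node of $v$, and parallel arcs are merged.

The capacity of a consistent cut is a constant minus $\hat\Gamma$. Round capacities to multiples of $\rho/n^4$. After scaling they are polynomially bounded integers, and by the next lemma the rounding changes any cut by $O(\rho/n)$.

**Lemma 5.2** *The network has $n^2K^3\log^{O(1)}n$ arcs.*

*Proof:* There are $O(n\log^2n)$ variables, each with $2n$ nodes. A hinge of offset $\kappa$ produces $O(\min(n,R/\kappa))$ arcs.

Each class has at most $2n$ merged hub hinges, which produce $O(n^2)$ arcs. It has at most $2nD$ kept hinges, whose offsets are at least $h/8$ by (G2). These produce $O(nDR/h)=O(n^2K^3\log^6n)$ arcs. ∎

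## 6 Analysis of the Move Subroutine

Assume the hypotheses of Theorem 5.1. We extract from $\delta'$ a vector all of whose level sets have small boundary weight. We then show that the hubs cost this vector little.

Let $X_\theta=\{v:\delta'(v)>\theta\}$. A hinge $(v,w)$ *enters* $X_\theta$ if $w\in X_\theta$ and $v\notin X_\theta$. Its *effective slope* is $\lambda_j'=\lambda_j(1-\kappa_j/\delta'_j)$ if $\delta'_j>\kappa_j$, and zero otherwise. Define
$$g(\theta)=b(X_\theta)-\sum_{j\text{ enters }X_\theta}\lambda'_j,\qquad L(\theta)=\sum_{\text{stiff }j\text{ enters }X_\theta}\lambda'_j,\qquad F(\theta)=x(\partial X_\theta).$$
Integrating over the range of $\delta'$ gives
$$\int g=\Gamma(\delta')\ge\rho,\qquad\int L\le9K\rho,\qquad\int F\le9Kn.$$

**Lemma 6.1** *For one of the values of $\gamma$ there is a set $\Theta$ of measure at most $R$ on which*
$$L(\theta)\le72K\gamma,\qquad F(\theta)\le72Kn/R.$$
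*Moreover, the vector $\delta''(v)=|\Theta\cap(-\infty,\delta'(v))|$ has entries that are multiples of $R/(2n)$, and $\Gamma(\delta'')\ge\gamma R/2$.*

*Proof:* Call $\theta$ good if
$$g(\theta)\ge\frac{L(\theta)}{36K}+\frac{\rho F(\theta)}{36Kn}+\frac{\rho}{36W}.$$
The other values contribute at most $3\rho/4$ to $\int g$. Hence, for some $\gamma$, the good values with $\gamma\le g(\theta)<2\gamma$ contribute at least $\rho/(4J)$. They have measure at least $R$, and they satisfy the two stated bounds.

Choose a subset of measure exactly $R$. In each of the fewer than $n$ intervals between consecutive values of $\delta'$, trim the subset until its measure there is a multiple of $R/(2n)$. The remaining set $\Theta$ has measure at least $R/2$.

If $\delta'_j\le0$, then $\delta''_j\le0$. Otherwise $\delta''_j\le\delta'_j$ is the measure of those $\theta\in\Theta$ at which $j$ enters $X_\theta$. By convexity, the loss of $j$ at $\delta''$ is at most $\lambda_j'\delta''_j$. Therefore $\Gamma(\delta'')\ge\int_\Theta g\ge\gamma R/2$. ∎

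For each cluster $Q$, let $\pi_Q$ be a median among the values of $\delta''$ on $Q$. The levels $t\in(0,\max\delta'')$ correspond, preserving measure, to the values $\theta\in\Theta$, with $\{\delta''>t\}=X_\theta$.

At any level, at most half of a cluster lies on the side opposite its median. So (G3) and Lemma 6.1 give:

(∗) *In each layer, a level separates at most $q$ vertices from the medians of their clusters. In particular, a cluster has at most $q$ vertices strictly above its median, and at most $q$ strictly below.*

**Lemma 6.2** *The assignment $\delta(v)=\delta''(v)/64$, $\delta(Q)=\pi_Q/64$ is allowed in Step 4 and has $\hat\Gamma\ge\gamma R/256$.*

*Proof:* The values are multiples of $\eta$ and are at most $2n\eta$. We compare $64\hat\Gamma$ with $\Gamma(\delta'')$. By (4), 64 times the charge of a kept hinge is at most its loss at $\delta''$.

Consider a replaced hinge $j=(v,w)$ in a cluster $Q$. Put $t_1=\delta''(v)$, $t_2=\delta''(w)$, and $\pi=\pi_Q$. By (4), 64 times the charge of its two replacements is at most $\lambda_j$ times the left side of
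$$\begin{aligned}(\pi-t_1-8\kappa_0)_++(t_2-\pi-8\kappa_0)_+\ \le\ &(t_2-t_1-\kappa_j)_+\\&+(\min(t_1,t_2)-\pi-4\kappa_0)_+\\&+(\pi-\max(t_1,t_2)-4\kappa_0)_+.\end{aligned}\tag{5}$$
Inequality (5) is immediate when $\pi$ lies between $t_1$ and $t_2$. When $\pi$ is below both, split $t_2-\pi$ at $\min(t_1,t_2)$ and use $\kappa_j<4\kappa_0$. The remaining case is symmetric.

The first term on the right accounts for the true loss of $j$. Say that $j$ *errs* at level $t$ if $t$ separates both ends of $j$ from $\pi$ and $|t-\pi|>4\kappa_0$. The other two terms of (5) measure these levels. It therefore suffices to show that, at each level, the erring hinges have total slope at most $\gamma/4$.

*Soft hinges.* A soft class that was replaced has more than $nD$ members. By (3) and (G2), it has $\lambda_0\le36K\rho/(nDh)$. By (∗), only $O(q^2)$ of its members err at a given level. Their total slope is
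$$O(q^2\lambda_0)=O\!\left(\frac{\rho}{R\log^6n}\right)=O\!\left(\frac{\gamma}{\log^5n}\right).$$
The sum over all classes is $O(\gamma/\log n)$.

*Stiff hinges.* Suppose that a stiff hinge entering $w$ errs at a level $t>\pi_Q$. Let $\theta\in\Theta$ correspond to $t$. By (∗), only $O(q)$ hinges of its class enter $w$ from vertices above $\pi_Q$. These include all erring hinges of the class that enter $w$, so those have total slope $O(q\lambda_0)$.

Since the hinge was replaced, at least $D$ hinges of its class enter $w$. Hence at least $D/2$ come from vertices with $\delta''\le\pi_Q$. Each of these enters $X_\theta$ and has $\delta'_j\ge\delta''_j>4\kappa_0>2\kappa_j$. Its effective slope is thus at least $\lambda_0/2$. Together they contribute at least $D\lambda_0/4$ to $L(\theta)$.

For levels below $\pi_Q$, argue in the same way with the hinges leaving $v$. Each hinge is counted at most twice in these contributions. So the erring stiff hinges have total slope
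$$O\!\left(\frac{L(\theta)}{K^2\log^6n}\right)=O\!\left(\frac{\gamma}{\log^6n}\right).$$

It follows that $64\hat\Gamma\ge\Gamma(\delta'')-\gamma R/4\ge\gamma R/4$. ∎

*Proof of Theorem 5.1:* By Lemma 6.2, the returned vector has gain at least $\rho/(2048J)-O(\rho/n)$. Take $\alpha_1=4096J$. Lemma 5.2 gives the size bound. ∎

## 7 Use of the Move Subroutine

Set $\alpha=8\alpha_1$. We apply *Move* to dual solutions of the form
$$z_e^{\rm lo}=s_e^{\rm lo}+\zeta_e,\qquad z_e^{\rm hi}=s_e^{\rm hi}+\zeta_e+\xi_e,\qquad\zeta_e\ge(-\xi_e-s_e^{\rm hi})_+.\tag{6}$$
Here the prices of $s$ change by $\delta$, and $\xi_e=\pm(\delta(w)-\delta(v))$ is the resulting change in $z_e^{\rm hi}-z_e^{\rm lo}$.

Any dual solution $z'$ takes this form after each arc $e$ is raised by at most $s_e^{\rm lo}$. Its price change satisfies
$$|\xi_e|\le|z'|_e+|s|_e,\qquad(-\xi_e-s_e^{\rm hi})_+\le(z')^{\rm lo}_e.\tag{7}$$
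Since the network is connected, the range of the price change is at most $\sum_e|\xi_e|$.

**Lemma 7.1** *One call to Move yields a dual solution of gap at most $(1-1/\alpha)\epsilon$.*

*Proof:* Choose the least $\zeta$ in (6), and put $\Gamma(\delta)=\operatorname{gap}(s)-\operatorname{gap}(z)$. This is a gain function. Its hinges have slopes $a_e$ and offsets $s_e^{\rm hi}$, and we mark them stiff. Call *Move*$(\Gamma,\epsilon/2)$, and return the better of the resulting solution and the tight version of $s$.

The tight version has gap $\operatorname{gap}(s)-\sum_ea_es_e^{\rm lo}$. If this is at most $\epsilon/2$, we are done. Otherwise the price change from $s$ to $z^*$ has gain at least $\epsilon/2$. It satisfies conditions 2–4 of Theorem 5.1 by (7), (G4), (G5), and (G1). So *Move* gains at least $\epsilon/(2\alpha_1)$. ∎

To build the next guide, we optimize over a convex set that contains $z^*$. Define the nonnegative linear function
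$$S(z)=\frac{\operatorname{gap}(z)}\epsilon+\frac{\sum_ex_e|z|_e}{Kn}+\frac{\sum_ea_ez_e^{\rm lo}}{K\epsilon}+\frac{\sum_e|z|_e}{W}.$$
Let $Z$ be the set of dual solutions with $S(z)\le S(s)+4$. The algorithm can test membership in $Z$. Since $S(s)\le4$ and $S(z^*)\le3$, the set contains $s$ and $z^*$, and $S\le8$ throughout it.

A *reward* is a function $r(z)=\sum_er_e(z_e^+,z_e^-)$. Each $r_e$ must be nonnegative, nondecreasing, and the minimum of $O(1)$ affine functions.

**Lemma 7.2** *Given a reward $r$ and a target $\rho$, one call to Move yields a solution $z\in Z$. If $\max_Zr\ge\rho$, then $r(z)\ge\rho/\alpha$.*

*Proof:* Replacing $r_e$ by $\min(r_e,\rho)$, we may assume that $r$ is bounded. Let $\mu=\rho/(16\alpha_1)$ and
$$\Pi(z)=r(z)-\mu\,(S(z)-S(s)).$$
We first find $z$ with $\Pi(z)\ge8\mu$.

Under (6), $S(z)-S(s)=\Lambda(\delta)+\sum_ek_e\zeta_e$, where $\Lambda$ is a linear combination of the $\xi_e$ and
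$$k_e=\frac{a_e}\epsilon+\frac{2x_e}{Kn}+\frac{a_e}{K\epsilon}+\frac2W.$$
Let $\psi_e(\xi_e)$ be the maximum of $r_e-\mu k_e\zeta_e$ over the allowed $\zeta_e$. This function is concave and nondecreasing, with $O(1)$ pieces. Its slopes are at most $\mu k_e$, because a decrease in $\xi_e$ can be offset by an equal increase in $\zeta_e$.

Put $\sigma=s_e^{\rm hi}$. Taking $\zeta_e=0$ shows that $\psi_e(-\sigma)\ge0$. By concavity, $\psi_e(\sigma)\le2\psi_e(0)$.

Let $P=\sum_e\psi_e(0)$. If $P\ge\rho/10$, then $\delta=0$ already gives $\Pi\ge8\mu$. Otherwise, obtain $\tilde\psi_e$ from $\psi_e$ by replacing it on $[-\sigma,\sigma]$ with its chord. Then
$$0\le\psi_e-\tilde\psi_e\le2\psi_e(0),\qquad 0\le\tilde\psi_e(0)\le\psi_e(0).$$
Put
$$\Gamma(\delta)=\sum_e\big(\tilde\psi_e(\xi_e)-\tilde\psi_e(0)\big)-\mu\Lambda(\delta).$$
Every breakpoint of $\tilde\psi_e$ is at distance at least $\sigma$ from zero, so $\Gamma$ is a gain function. Mark the hinges at positive breakpoints soft and those at negative breakpoints stiff.

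We check the hypotheses of Theorem 5.1 with target $\rho/2$. The soft slopes on $e$ sum to at most the slope of the chord, which is at most $\psi_e(0)/\sigma$. So the sum in (3) is at most $2P$.

Let $z'\in Z$ have $r(z')\ge\rho$, and let $\delta'$ be its price change. Raising $z'$ to the form (6) does not decrease $r$, and increases $S$ by at most $\sum_ek_es_e^{\rm lo}\le S(s)\le4$. Hence
$$\Gamma(\delta')\ge\rho-8\mu-3P\ge\rho/2.$$
Conditions 2 and 4 follow from (7) and $S(z')\le8$. For condition 3, (7) bounds the stiff loss by
$$\mu\sum_ek_e(z')^{\rm lo}_e\le\mu(8K+16)\le K\rho.$$
Thus *Move* finds $\delta$ with $\Gamma(\delta)\ge\rho/(2\alpha_1)=8\mu$. The best $\zeta$ for this $\delta$ gives $\Pi(z)\ge8\mu$.

Finally, let $T=S(z)-S(s)\ge-4$, so that $r(z)\ge\mu(8+T)$. If $T\le4$, return $z$. Otherwise return $(1-\nu)s+\nu z$ with $2/T\le\nu\le4/T$. This solution lies in $Z$, and by concavity its reward is at least $\nu\mu T\ge2\mu=\rho/\alpha$. The same last step puts the output in $Z$ even when $\max_Zr<\rho$. ∎

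Approximate maximization alone can overlook a few arcs that are very wide in $z^*$. The subroutine *Balance* (Figure 2) removes this possibility by working at decreasing step sizes. Let $B=n^{O(1/k)}$ be a power of two with $B\ge4$ and $B^k\ge8W/h_0$.

```
Procedure Balance(Ψ, y, τ, M);
    t ← τ;  ρ ← M;
    repeat k times
        t ← t/B;  ρ ← 4αρ/B;
        loop
            apply Lemma 7.2 to r(z) = Ψ(y + tz) − Ψ(y) and ρ, obtaining z;
            if r(z) ≥ ρ/α then y ← y + tz else exit loop;
    return y;
end.
```
Figure 2: The Balance subroutine.

**Lemma 7.3** *Let $\Psi$ be a reward, $y\ge0$ a vector, and $0<\tau\le1$. Suppose that $\Psi(y+\tau z)-\Psi(y)\le M$ for all $z\in Z$. Then Balance calls Move at most $kB$ times. It adds to $y$ members of $Z$ with nonnegative coefficients of sum at most $\tau$. For the final $y$ and $t=\tau/B^k$, every $z\in Z$ satisfies*
$$\Psi(y+tz)-\Psi(y)\le t\,(4\alpha)^kM/\tau\qquad\text{and}\qquad t|z|_e\le h_0\ \text{ for all }e.\tag{8}$$

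*Proof:* Let $t_i,\rho_i$ be the parameters of stage $i$, with $t_0=\tau$ and $\rho_0=M$. When stage $i$ ends, Lemma 7.2 shows that no step $t_iz$ with $z\in Z$ gains more than $\rho_i$. For $i=0$ this is the hypothesis.

Suppose that stage $i$ has made $N\le B$ steps, and let $\bar z\in Z$ be the average of the solutions used. The steps sum to at most $t_{i-1}\bar z$ in every coordinate. Since $\Psi$ is nondecreasing, their total gain is at most $\rho_{i-1}$. Hence $N\rho_i/\alpha\le\rho_{i-1}$, that is, $N\le B/4$.

So the stage ends after at most $B/4$ steps, whose coefficients sum to at most $t_{i-1}/4$. Summing over the stages gives the first two claims. The first inequality in (8) is the bound $\rho_k$. The second follows from $|z|_e\le8W$. ∎

## 8 The Refine Subroutine

*Refine* is shown in Figure 3. It first improves the dual solution. At each scale it then either widens an arc or places it in a cluster. All calls to *Move* use the old guide, and *Cover* writes to the new one.

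```
Procedure Refine(guide, ε);
    obtain a dual solution from Lemmas 7.1 and 3.1;
    raise every arc by h₀, obtaining z⁰;
    y ← z⁰;  start a new guide with zero weights and no layers;
    for each power of two h in [h₀, 2W] do
        A ← E;
        while A ≠ ∅ do
            y ← Balance(Ψ_{A,h}, y, τ, 2h|A|);
            H ← {e ∈ A : |y|_e ≤ h};
            A ← Cover(A, H, h);
    y ← Balance(Ψ₀, y, τ, 3ε);
    s' ← y / (1 + sum of the coefficients added by Balance);
    return s' with the new weights and layers;
end.
```
Figure 3: The Refine subroutine.

The two rewards are
$$\Psi_{A,h}(y)=\sum_{e\in A}\min(|y|_e,2h),\qquad\Psi_0(y)=\sum_ea_e\big(\min(y_e^+,2y_e^-)+\min(y_e^-,2y_e^+)\big).$$
By Lemma 4.2, the number of calls to *Balance* has an upper bound $I=O(\log^2n)$ that is known in advance. Set
$$\tau=\frac1{32\alpha I},\qquad K=\frac{8I(4\alpha)^k}{\phi\tau}.$$

*Proof of Theorem 4.1:* By the choice of $h_0$, we have $\operatorname{gap}(z^0)\le(1-\frac3{4\alpha})\epsilon$. The coefficients added by *Balance* sum to at most $I\tau=1/(32\alpha)$, and members of $Z$ have gap at most $8\epsilon$. Hence, throughout,
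$$\operatorname{gap}(y)\le\epsilon':=\Big(1-\frac1{2\alpha}\Big)\epsilon.$$
The same bound holds for $y+\tau z$ at the start of any call, for all $z\in Z$.

By (1), $\Psi_0\le3\operatorname{gap}$. Also $\Psi_{A,h}\le2h|A|$. So every call meets the hypothesis of Lemma 7.3.

The vector $s'$ is a convex combination of $z^0$ and members of $Z$. It is therefore a dual solution, and $y/2\le s'\le y$. We verify the five properties of a guide.

(G1) The gap is at most $\epsilon'$. Every width of $y$ is at least $2h_0$. The widths of $y$ sum to at most $mY+8W/(32\alpha)\le W$.

(G2) Given $e$, let $h$ be the least power of two that is at least the final $|y|_e$. Then $h\le4|s'|_e$. Since $y$ never decreases, $e$ belonged to $H$ whenever it belonged to $A$ at this scale. So it left $A$ by lying inside a cluster.

(G3) This follows from Lemma 4.2, since weights only increase.

(G4) Consider one call *Cover*$(A,H,h)$. For $e\in H$, the step $tz$ in (8) does not take the width of $e$ beyond $2h$. So $e$ contributes exactly $t|z|_e$ to the increase in $\Psi_{A,h}$, and
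$$\sum_{e\in H}|z|_e\le2h|A|(4\alpha)^k/\tau\qquad\text{for all }z\in Z.$$
The same bound holds for $z^0$, whose widths on $H$ are at most $h$. Hence it holds for both $z^*$ and $s'$. By (2), each of the at most $I$ layers contributes at most $8n(4\alpha)^k/(\phi\tau)$. The total is at most $Kn$.

(G5) Define hi and lo with respect to $s'$, or equivalently the final $y$. The step $tz^*$ in (8) has entries at most $h_0\le y_e^{\rm hi}$. It therefore increases $\min(y_e^{\rm lo},2y_e^{\rm hi})$ by exactly $t(z^*)_e^{\rm lo}$, and it does not decrease the other term of $\Psi_0$. Thus
$$\sum_ea_e(z^*)_e^{\rm lo}\le3\epsilon(4\alpha)^k/\tau\le K\epsilon'.$$

*Refine* calls *Move* at most $1+IkB$ times. Since $k\le\sqrt{\log n}$, polylogarithmic factors are absorbed in $n^{O(1/k)}$. Theorem 5.1 gives the stated bounds. ∎

## 9 Parallel Implementation

Apart from the maximum flow computations and Theorem 2.1, the algorithm does only the following:

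- it solves problems of constant size independently on each arc;
- it sorts, groups, and sums lists;
- it writes out the networks of Section 5.

The merged arcs of a hinge can be listed directly, because the tests that give the same pair of nodes form an interval of integers. Each task takes polylogarithmic depth and work nearly linear in the size of its input and output.

The numbers can be kept short. Take the free multipliers, including $\nu$, to be powers of two. Round each $\zeta_e$ upward, and round the per-arc terms of $\Gamma$, to a sufficiently small inverse polynomial. These errors are absorbed by doubling $\alpha$. The stored vectors then have a common denominator whose length grows by a polylogarithmic number of bits in each of the $O(\log^2n)$ executions of *Refine*.

*Proof of Theorem 1.1:* Section 4 constructs the first guide. Theorem 4.1 applies to each iteration, and Lemma 3.2 gives the exact solution. Theorem 2.1 is invoked a polylogarithmic number of times, so all invocations succeed with high probability. The work and depth bounds follow from the discussion above. ∎

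Corollary 1.2 follows by taking $k=\lfloor\sqrt{\log n/\log\log n}\rfloor$ and performing the calls one after another.

## 10 Remarks

The reduction gains nothing over row 3 of Table 1 when $m=O(n)$. A price change along a long path can take $n$ distinct values, and our threshold network then needs about $n^2$ nodes. Whether $n^{o(1)}$ maximum flows of size $m^{1+o(1)}$ suffice, with subpolynomial additional depth, is the main question we leave open. We do not know the answer even for shortest paths.

The overheads exceed polylogarithmic only because of Lemma 7.3, which loses a factor $O(\log n)$ at each of $k$ step sizes. A way to reach (8) with polylogarithmic loss and polylogarithmically many calls would make both overheads polylogarithmic.
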